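# Equalized Odds from Unlinked Datasets: Minimax Rates and the Limits of Sensitive Attribute Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness must often be assessed from two unlinked datasets: $m$ records with a sensitive attribute and $n$ records with a label. The usual approach learns a proxy for the attribute on the first dataset and applies it to the second. Bharti, Yi and Sulam showed how to control the equalized odds (EOD) violation in this way, at a level proportional to the proxy's error. We determine how far this can be improved. Suppose that a class of VC dimension $d$ contains a proxy with error at most $u$, and let $\eta=\min\{1,d/m\}$. The best learnable proxy has worst-case error of order $u+\eta$. We prove that the minimax rate over such classes, both for estimating the violation and for controlling it with an informative classifier, is

$$
u+\frac1{\sqrt n}+\sqrt{\frac{\eta}{m}}+\min\Big\{\eta,\ \sqrt{\frac{\eta\,d\log(e/\eta)}{n}}\Big\}.
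$$

In particular, when $u=0$ and labels are plentiful, violation $\delta$ takes $\Theta(\min\{\sqrt d/\delta,\ 1/\delta^2\})$ sensitive attributes for every class, whereas learning the proxy takes $\Theta(d/\delta)$. We also show that order $\eta$ cannot be improved by methods that only impute the attribute, nor by any certificate that is valid for all distributions. Equalized odds can therefore be achieved with far fewer sensitive attributes than are needed to certify it.

## 1 Introduction

Classifiers used in medicine, lending and criminal justice can make their mistakes unevenly across demographic groups. The *equalized odds* criterion [11] addresses this by asking that the groups share a true positive rate (TPR) and a false positive rate (FPR). When features $X$, labels $Y$ and a sensitive attribute $A$ are recorded together, these rates are easy to estimate and to equalize.

Often they are recorded separately. A hospital may hold many labeled images without demographic information, and a smaller collection with demographic information but no diagnoses. The common remedy is to train a predictor of $A$ on the smaller collection and treat its output as the attribute. The resulting guarantees are limited by the error of this predictor. Part of that error arises because the features do not determine $A$. The rest arises because the predictor was trained on few records, and this part is large when the features are complex. This raises the question: *what is the smallest fairness violation that any method can guarantee from two unlinked datasets, and must it learn the sensitive attribute to get there?*

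### 1.1 Related Work

Kallus et al. [14] show that disparities are generally not identified by the laws of $(X,A)$ and $(X,Y)$, and they describe the identified set for a given classifier. Awasthi et al. [2] formulate the demographically scarce regime and show that the most accurate proxy need not give the best estimate of bias. Diana et al. [6] replace accuracy of the proxy by multiaccuracy. Their proxy learner needs either labels on its own records or a labeling function from a class of bounded complexity, and we assume neither.

Our starting point is the work of Bharti, Yi and Sulam [4]. Given a proxy with error $U$, they derive a computable bound on the EOD violation and a post-processing method that minimizes it. The minimized bound is of order $U$ and is never below $2U$. Bharti et al. [5] give related bounds for multiaccuracy and multicalibration. These results are tight for a fixed proxy of which only error rates are known. They leave open what other uses of the same two datasets can achieve.

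Our estimator draws on two existing ideas. Kim et al. [15] show that a multiaccurate outcome predictor can be averaged over unlabeled samples from a target population, without learning the propensity score. Hirshberg and Wager [13] correct a plug-in estimate using weights that balance a class of possible regression errors. We combine the two. The balancing is done over a large pool in which the small attribute sample is hidden, so that its cost depends on $n$ rather than $m$. To our knowledge, neither the resulting rate nor a matching lower bound was known.

### 1.2 Contributions

- We give an estimator and a post-processing method that attain the rate in the abstract, with no assumption on the complexity of the label (Theorem 1).
- We prove a matching lower bound, including the logarithm, against all estimators and all learners of randomized classifiers. Three of its four terms hold for every class, and the fourth holds for linear proxies up to logarithmic factors (Theorem 2).
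- We show that imputation methods and distribution-free certificates cannot improve on the order of the proxy's error (Theorem 3).

## 2 Problem Setting

Let $Q$ be a distribution of $(X,A,Y)$ on $\mathcal X\times\{0,1\}^2$. We observe two independent i.i.d. samples: $\mathcal D_1$ has $m\ge2$ copies of $(X,A)$, and $\mathcal D_2$ has $n\ge2$ copies of $(X,Y)$.

A classifier is a function $f:\mathcal X\to[0,1]$, giving the probability of predicting $1$. Define

$$
r_{i,j}=\mathbb P(A=i,Y=j),\qquad \alpha_{i,j}(f)=\mathbb E[f(X)\mid A=i,Y=j],\qquad \Delta_j(f)=\alpha_{1,j}(f)-\alpha_{0,j}(f).
$$

Thus $\Delta_1$ is the TPR gap and $\Delta_0$ is the FPR gap. The EOD violation is $\|\Delta(f)\|=\max_j|\Delta_j(f)|$. Constant classifiers have no violation, so a lower bound must require some predictive power. We measure it by Youden's index,

$$
J(f)=\mathbb E[f(X)\mid Y=1]-\mathbb E[f(X)\mid Y=0].
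$$

A *score* is a map $S:\mathcal X\to[k]$. A classifier is *derived* from $S$ if it equals $\pi_{S(x)}$ for some $\pi\in[0,1]^k$. In [4], the score is the pair formed by a pretrained prediction and the proxy, and $k=4$. The fairness and loss of derived classifiers are determined by the table

$$
t_{v,i,j}=\mathbb P(S(X)=v,\ A=i,\ Y=j).
$$

Logarithms are natural, $C$ denotes an absolute constant that may change between lines, and we make the usual measurability assumptions.

## 3 Theoretical Results

Fix a class $\mathcal H$ of functions $\mathcal X\to\{0,1\}$ with VC dimension $d\ge1$. Our only assumption is the following.

**Assumption 1.** All base rates satisfy $r_{i,j}\ge r>0$, and some $h^*\in\mathcal H$ has $\mathbb P(h^*(X)\ne A)\le u$.

The assumption asks that a good proxy exist. It does not ask that $m$ be large enough to find one, and it involves no conditional independence. We write

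$$
\eta=\min\Big\{1,\frac dm\Big\},\qquad \beta=\sqrt{\frac{\eta\,d\log(e/\eta)}n},\qquad \varepsilon=u+\frac1{\sqrt n}+\sqrt{\frac\eta m}+\min\{\eta,\beta\}.
$$

A proxy with error $O(u+\eta)$ can be learned [1], and this order is optimal [8]. It is therefore the level that the guarantee of [4] reaches in the worst case. All proofs are in the Appendix.

### 3.1 Estimating and Controlling Fairness Violations Below the Proxy Error

Train a proxy $h$ on $\lceil m/2\rceil$ records of $\mathcal D_1$ with the learner of [1]. The score $S$ may depend on these records. For each $v$ and $j$, put $Z=\mathbb I[S(X)=v,Y=j]$. We need to estimate $\theta=\mathbb E[ZA]=t_{v,1,j}$.

If $\beta>\eta$, let $\hat\theta$ be the average of $Zh(X)$ over $\mathcal D_2$, which is the usual proxy estimate. Otherwise, we correct that estimate by imputing $Z$ on the attribute records. Let $N=\lfloor n/2\rfloor$ and $m'=\min\{\lfloor m/2\rfloor,N\}$.

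**Balanced Label Imputation**

1. Set aside $N$ records $(X_i',Z_i')$ of $\mathcal D_2$.
2. Form a pool $X_1,\dots,X_N$. Place the features of $m'$ unused records of $\mathcal D_1$ at a uniformly random set $I$ of positions. Fill the other positions with features of unused records of $\mathcal D_2$.
3. For $g\in\mathcal G=\{h'-h:h'\in\mathcal H\}$, let $\hat\rho(g)=\frac1{2N}\sum_i(|g(X_i)|+|g(X_i')|)$. Choose $\hat Z\in[0,1]^N$ to minimize
$$
\Lambda(\zeta)=\max_{g\in\mathcal G}\ \frac{\big|\frac1N\sum_i\big(\zeta_i\,g(X_i)-Z_i'\,g(X_i')\big)\big|}{\eta+\hat\rho(g)},
$$
breaking ties by a fixed rule.
4. Return
$$
\hat\theta=\frac1N\sum_{i=1}^NZ_i'\,h(X_i')+\frac1{m'}\sum_{i\in I}\hat Z_i\big(A_i-h(X_i)\big).
$$

Set $\hat t_{v,1,j}=\max\{\hat\theta,0\}$ and $\hat t_{v,0,j}=\max\{\bar Z-\hat\theta,0\}$, where $\bar Z$ is the average of $Z$ over $\mathcal D_2$. For a derived classifier $\pi$, let

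$$
\hat\alpha_{i,j}(\pi)=\frac{\sum_v\pi_v\hat t_{v,i,j}}{\sum_v\hat t_{v,i,j}},\qquad \hat\Delta_j=\hat\alpha_{1,j}-\hat\alpha_{0,j},
$$

with $\hat\alpha_{i,j}(\pi)=\pi_1$ if the denominator vanishes. Given a loss $L:\{0,1\}^2\to[0,1]$ and a tolerance $\xi$, we solve the linear program of [11] on the estimated table:

$$
\min_{\pi\in[0,1]^k}\ \sum_{v,i,j}\hat t_{v,i,j}\big(\pi_vL(1,j)+(1-\pi_v)L(0,j)\big)\quad\text{subject to}\quad\max_j|\hat\Delta_j(\pi)|\le\xi/r.\tag{1}
$$

**Theorem 1 (Upper bound).** *Under Assumption 1, with probability at least $0.99$ we have $\|\hat t-t\|_1\le\xi:=Ck\varepsilon$. On this event:*

*(a) every derived classifier satisfies $|\hat\Delta_j-\Delta_j|\le\xi/r$ for both $j$;*

*(b) the solution of (1) has violation at most $2\xi/r$, and its expected loss exceeds that of any exactly fair derived classifier by at most $2\xi$.*

The values $\hat Z_i$ need not resemble the missing labels. They only need the right correlation with each possible error pattern $h'-h$ of the proxy, and these correlations are learned from $\mathcal D_2$. The attribute records are then used to compute a single average.

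### 3.2 Optimal Rates for Arbitrary Methods

Fix any $J_0\in(0,1/2)$, and let $r=3/16$ from now on.

**Definition 1.** A level $\lambda$ is *unattainable* for $\mathcal H$ if there are a five-valued score, a deterministic derived classifier $f_1$, and a family of distributions satisfying Assumption 1, such that:

1. Every member of the family admits an exactly fair derived classifier with Youden's index $1/2$.
2. Every estimator of $\Delta_1(f_1)$ has, under some member, error at least $\lambda$ with probability at least $1/25$.
3. Every learner, which may output any classifier $\bar f$, has under some member
$$
\mathbb P\big(J(\bar f)<J_0\ \text{ or }\ \|\Delta(\bar f)\|\ge\lambda\big)\ge1/25.
$$

The first condition ensures that the obstacle is lack of information, since a fair and informative classifier always exists.

**Theorem 2 (Lower bound).** *There is $c>0$, depending only on $J_0$, such that the following hold for all $d\ge6$, $m,n\ge2$ and $0\le u\le1/8$.*

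*(a) For every class of VC dimension $d$, the level $c\,(u+n^{-1/2}+\sqrt{\eta/m})$ is unattainable.*

*(b) For a class $\mathcal H_d$ of VC dimension $d$, which depends only on $d$, the level $c\,\varepsilon$ is unattainable.*

*(c) For homogeneous halfspaces in $\mathbb R^d$, the level $c\,\varepsilon/\sqrt{\log d\cdot\log(e/\eta)}$ is unattainable.*

For fixed $k\ge5$, Theorems 1 and 2(b) identify $\varepsilon$ as the minimax rate. Part (a) gives a conclusion for each individual class. Suppose that $u=0$ and $n\ge d/\delta^2$, so that $\beta\le\delta$. Since $\sqrt{\eta/m}=\min\{\sqrt d/m,\ m^{-1/2}\}$, the number of attribute records needed for violation of order $\delta$ is

$$
\Theta\big(\min\{\sqrt d/\delta,\ 1/\delta^2\}\big).
$$

The main difficulty in the lower bound is that a learner could choose a classifier whose fairness is easy to assess. We show that no informative classifier has this property: if it is nearly fair, it reveals the joint law of $(A,Y)$. We then construct distributions for which that law cannot be estimated.

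### 3.3 Limits of Imputation and of Certification

An *imputation method with $k$ cells* first uses $\mathcal D_1$ to choose a map $W:\mathcal X\to[k]$. It is then told the exact law of $(X,A)$, observes only $(W(X),Y)$ for each record of $\mathcal D_2$, and outputs any classifier. The correction of [4], applied to a classifier $f$ fixed in advance, is an example with $W=(f,h)$. This remains true however $h$ is trained, and even if its error rates are known exactly.

A *certifying method* outputs a classifier $\bar f$ and a number $B$ such that $\mathbb P(\|\Delta(\bar f)\|\le B)\ge0.9$ for every distribution with base rates at least $3/16$. It may use the data in any way.

**Theorem 3 (Imputation and certification).** *Let $d\ge6$. For each method below, the conclusion holds under some distribution that satisfies Assumption 1 for $\mathcal H_d$ with $u=0$ and admits an exactly fair classifier with Youden's index $1/2$.*

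*(a) If $nk\le(3/2)^d/20$, an imputation method with $k$ cells has $\|\Delta(\bar f)\|\ge\eta J(\bar f)/4$ with probability at least $0.4$.*

*(b) For every $n$, a certifying method has $B\ge\eta|J(\bar f)|/4$ with probability at least $0.7$.*

Part (a) concerns the true violation. The gain in Theorem 1 therefore cannot be obtained by a sharper analysis of imputation.

Part (b) shows that a bound proportional to the proxy error $U$, as in [4], has the right order as a certificate. Such a certificate is also available from finite samples. Under any distribution, the usual proxy table is within $2U+O(\sqrt{k/n})$ of $t$ with probability $0.99$, and held-out attribute records give an upper confidence bound on $U$ of size $O(U+1/m)$. Using these to set $\xi$ in (1) certifies a level $O(u+\eta+n^{-1/2})$ for fixed $k$.

## 4 Comparison of Rates

The following table gives the order of $\varepsilon$ when $u=0$.

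| Regime | Imputation guarantee | Minimax rate |
|---|---|---|
| $d\le m$ and $n\le m\log(em/d)$ | $\frac1{\sqrt n}+\frac dm$ | $\frac1{\sqrt n}+\frac dm$ |
| $d\le m$ and $n\ge m\log(em/d)$ | $\frac1{\sqrt n}+\frac dm$ | $\frac1{\sqrt n}+\frac{\sqrt d}m+d\sqrt{\frac{\log(em/d)}{mn}}$ |
| $m\le d\le n$ | $1$ | $\frac1{\sqrt m}+\sqrt{\frac dn}$ |
| $m,n\le d$ | $1$ | $1$ |

Imputation is thus minimax optimal as long as $n\le m\log(em/d)$. In the third row no accurate proxy can be learned in the worst case, yet the violation can tend to zero. The upper bound in that row is what the idea of [15] would suggest.

The second row can improve polynomially on both approaches. For $m=d^{3/2}$ and $n=d^2$, both $d/m$ and $m^{-1/2}+\sqrt{d/n}$ are of order $d^{-1/2}$, while the minimax rate is $d^{-3/4}\sqrt{\log d}$.

## 5 Limitations and Broader Impacts

Our results are statistical, and we report no experiments. Minimizing $\Lambda$ is a linear program with two constraints for each labeling of the sample by $\mathcal H$, so its size can be exponential in $d$. We have not optimized the dependence on $k$, $r$ or the confidence level. The fourth term of $\varepsilon$ is sharp for the worst class, and a logarithmic gap remains for halfspaces.

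The improvement concerns only the part of the proxy error caused by limited data. When $u$ dominates, Theorem 2(a) shows that the order obtained in [4] is already optimal.

Collecting fewer sensitive records can reduce the exposure of individuals. However, our method pools features across the two datasets, which some settings forbid. Its guarantee also rests on Assumption 1, and by Theorem 3(b) it should not be presented as an assumption-free audit.

## 6 Conclusion

We have determined the minimax rate for estimating and controlling equalized odds from unlinked data. Predicting the sensitive attribute is optimal when the two datasets have comparable sizes, and when a distribution-free certificate is required. When labeled data are abundant, the same violation can be reached with at least a factor of order $\sqrt d$ fewer sensitive records, and the number required is bounded independently of $d$.

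## References

[1] J. Asilis, M. M. Høgsgaard and G. Velegkas. On agnostic PAC learning in the small error regime. NeurIPS, 2025. arXiv:2502.09496.

[2] P. Awasthi, A. Beutel, M. Kleindessner, J. Morgenstern and X. Wang. Evaluating fairness of machine learning models under uncertain and incomplete information. FAccT, 2021.

[3] S. Barocas, M. Hardt and A. Narayanan. *Fairness and Machine Learning*. MIT Press, 2023.

[4] B. Bharti, P. Yi and J. Sulam. Estimating and controlling for equalized odds via sensitive attribute predictors. arXiv:2207.12497.

[5] B. Bharti, M. V. Clemens-Sewall, P. H. Yi and J. Sulam. Multiaccuracy and multicalibration via proxy groups. ICML, 2025.

[6] E. Diana, W. Gill, M. Kearns, K. Kenthapadi, A. Roth and S. Sharifi-Malvajerdi. Multiaccurate proxies for downstream fairness. FAccT, 2022.

[7] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Functional Analysis*, 1967.

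[8] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

[9] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[10] O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR*, 2018.

[11] M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.

[12] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combinatorial Theory A*, 1995.

[13] D. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 2021.

[14] N. Kallus, X. Mao and A. Zhou. Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science*, 2022.

[15] M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter and O. Reingold. Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*, 2022.

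## A Appendix

### A.1 Proof of Theorem 1

We use three published results.

- **Learning** [1, Theorem 1.1]. If the best member of a class of VC dimension $d$ has error at most $u$, there is a learner whose error on $m$ samples is, with probability $1-\delta$, at most $2.1u+C\sqrt{u(d+\log(1/\delta))/m}+C(d+\log(1/\delta))/m$.
- **Covering** [12]. On any finite sample, such a class has a cover of size $(C/x)^d$ at normalized Hamming radius $x\in(0,1]$.
- **Chaining** (Dudley's inequality [7], in its standard form for random signs). Let $T$ be a finite subset of the Euclidean ball of radius $R$ about the origin, with covering numbers $\mathcal N(T,x)$. For independent uniform signs $\sigma_i$, we have $\mathbb E\max_{w\in T}|\sum_i\sigma_iw_i|\le C\int_0^R\sqrt{\log(2\mathcal N(T,x))}\,dx$.

With probability at least $0.995$, the proxy has error $U\le C(u+\eta)$. Condition on the training of $h$, and suppose that this holds. Put $g^*=h^*-h$ and $\rho=\mathbb E|g^*(X)|$. Then $\rho\le\min\{1,C(u+\eta)\}$. We claim that

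$$
\mathbb E|\hat\theta-\theta|\le C\varepsilon.\tag{2}
$$

If $\beta>\eta$, the usual proxy estimate has expected error at most $U+n^{-1/2}$, which proves (2). Now let $\beta\le\eta$. We have $\hat\theta-\theta=T_1+T_2+T_3+T_4$, where

$$
\begin{aligned}
T_1&=\frac1{m'}\sum_{i\in I}\hat Z_i\big(A_i-h^*(X_i)\big)+\mathbb E\big[Z(h^*(X)-A)\big],\\
T_2&=\frac1N\sum_iZ_i'h^*(X_i')-\mathbb E[Zh^*(X)],\\
T_3&=\frac1{m'}\sum_{i\in I}\hat Z_ig^*(X_i)-\frac1N\sum_i\hat Z_ig^*(X_i),\\
T_4&=\frac1N\sum_i\big(\hat Z_ig^*(X_i)-Z_i'g^*(X_i')\big).
\end{aligned}
$$

Since $Z$ and $\hat Z_i$ lie in $[0,1]$, we have $\mathbb E|T_1|\le2u$ and $\mathbb E|T_2|\le N^{-1/2}$.

**The term $T_3$.** Both datasets have the same feature distribution. Hence $I$ is independent of the pool and the primed records, which together determine $\hat Z$. Conditionally on them, $T_3$ is the error of a mean under sampling without replacement. Its second moment is at most $\frac1{m'N}\sum_i|g^*(X_i)|$. Therefore

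$$
\mathbb E|T_3|\le\sqrt{\rho/m'}\le\sqrt{3\rho/m}+\sqrt{3/n}\le C\varepsilon,
$$

where we used $\sqrt{u/m}\le u+1/m\le u+\sqrt{\eta/m}$.

**The term $T_4$.** Regard each pool record as the feature of a full draw from $Q$, and let $Z_i$ be its true, possibly unobserved, value of $Z$. The vector $Z^\circ=(Z_i)_{i\le N}$ is feasible in step 3, so

$$
|T_4|\le\Lambda(\hat Z)\big(\eta+\hat\rho(g^*)\big)\le\Lambda(Z^\circ)\big(\eta+\hat\rho(g^*)\big).\tag{3}
$$

Swapping $(X_i,Z_i)$ with $(X_i',Z_i')$ preserves the joint law and every $\hat\rho(g)$, and it changes the sign of

$$
w_i^g=Z_ig(X_i)-Z_i'g(X_i').
$$

When taking the expectation of the right side of (3), we may therefore replace $w_i^g$ by $\sigma_iw_i^g$.

Fix the sample. We have $\|w^g\|^2\le4N\hat\rho(g)$ and $\|w^g-w^{\tilde g}\|^2\le4N\hat\rho(g-\tilde g)$. Here $\hat\rho(g-\tilde g)$ is the normalized Hamming distance between two members of $\mathcal H$. Covering and chaining give, for every $\lambda\ge\eta$,

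$$
\mathbb E_\sigma\max_{\hat\rho(g)\le\lambda}\Big|\frac1N\sum_i\sigma_iw_i^g\Big|\le\frac C{\sqrt N}\int_0^{\sqrt{\min\{\lambda,1\}}}\sqrt{d\log(C/x^2)}\,dx\le C\beta\sqrt{\lambda/\eta}.
$$

Split $\mathcal G$ into the set $\hat\rho\le\eta$ and the shells $2^{l-1}\eta<\hat\rho\le2^l\eta$ for $l\ge1$. The symmetrized version of $\Lambda(Z^\circ)$ then has conditional expectation at most

$$
\sum_{l\ge0}\frac{C\beta\,2^{l/2}}{2^{l-1}\eta}\le C\beta/\eta.
$$

This holds for every sample. By (3) and $\beta\le\eta$,

$$
\mathbb E|T_4|\le C(\beta/\eta)(\eta+\rho)\le C(\beta+u),
$$

which proves (2).

Truncation at zero cannot increase an error, and $\mathbb E|\bar Z-\mathbb EZ|\le n^{-1/2}$. Thus $\mathbb E\|\hat t-t\|_1\le Ck\varepsilon$. Markov's inequality at level $0.005$ gives the first assertion of the theorem.

For (a), the definition of $\hat\alpha_{i,j}$ gives $\sum_v\hat t_{v,i,j}(\pi_v-\hat\alpha_{i,j})=0$. Hence

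$$
r_{i,j}\,|\alpha_{i,j}-\hat\alpha_{i,j}|=\Big|\sum_v(t_{v,i,j}-\hat t_{v,i,j})(\pi_v-\hat\alpha_{i,j})\Big|\le\sum_v|t_{v,i,j}-\hat t_{v,i,j}|.
$$

Summing over $i$ proves (a). It follows that every exactly fair derived classifier is feasible in (1), and that every feasible classifier has violation at most $2\xi/r$. The objective of (1) differs from the expected loss by at most $\xi$. This proves (b). ∎

### A.2 A Common Construction for the Lower Bounds

Write $a=2A-1$ and $y=2Y-1$. The following lemma is an approximate form of the calculation behind the incompatibility of equalized odds and demographic parity [3].

**Lemma 1.** *Suppose that $\mathbb Ey=0$. For any classifier $f$, the variable $F=2(f(X)-\mathbb Ef(X))$ satisfies*

$$
\big|\mathbb E[Fa]-J(f)\,\mathbb E[ay]\big|\le\|\Delta(f)\|,\tag{4}
$$

$$
\big|\mathbb E[Fay]-J(f)\,\mathbb E[a]\big|\le\|\Delta(f)\|.\tag{5}
$$

*Proof.* We have $\mathbb E[F\mid Y]=J(f)y$. Therefore

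$$
\mathbb E[(F-J(f)y)\,a\mid Y=j]=4\operatorname{Cov}(f(X),A\mid Y=j)=4\operatorname{Var}(A\mid Y=j)\,\Delta_j(f).
$$

This has absolute value at most $\|\Delta(f)\|$. Averaging over $Y$ gives (4). Multiplying by $y$ before averaging gives (5). ∎

All our distributions have the following form. There are four *anchor* points $x_{i,j}$, each of mass $(1-\tau)/4$, at which $A=i$ and $Y=j$. The remaining mass $\tau\le1/4$ lies on a region $\mathcal R$, on which $y$ has mean zero. The score records the anchor, or that the point is not an anchor. Within each family, the law of $X$ is fixed, so $F$ can be computed from $f$.

The base rates are at least $3/16$. Define $f_0=1/2$ off the anchors and

$$
f_0(x_{i,j})=\frac12+(2j-1)\frac{r_{i,j}}{1-\tau}.
$$

Since $r_{i,j}\le(1-\tau)/4+\tau/2$, these values lie in $[0,1]$. Moreover, $\alpha_{i,j}(f_0)=1/2+(2j-1)/4$. So $f_0$ is exactly fair and $J(f_0)=1/2$, which is condition 1 of Definition 1.

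For condition 2, let $f_1(x_{i,j})=j$, and let $f_1=0$ off the anchors. Put $\psi=\mathbb E[a]+\mathbb E[ay]$. Then $r_{1,1}=(1+\psi)/4$ and $r_{0,1}=(1-\psi)/4$, so

$$
\Delta_1(f_1)=-\frac{2(1-\tau)\psi}{1-\psi^2}.\tag{6}
$$

As a function of $\psi$, this is a bijection from $(-1,1)$ to $\mathbb R$ with a 1-Lipschitz inverse. A lower bound for estimating $\psi$ is therefore a lower bound for estimating $\Delta_1(f_1)$.

We repeatedly use two standard facts: $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and a test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. We bound failure probabilities on average over a family, which gives the same bound for some member.

### A.3 Proof of Theorem 2

It suffices to treat each term separately, because the largest term is at least a quarter of the sum.

#### A.3.1 Part (a)

Take a shattered set of $d$ points. Use four as anchors and the rest as $\mathcal R$.

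**The term $u$.** Assume $u>0$. Put mass $\tau=2u$ on one point of $\mathcal R$. At that point let $a$ be a fair sign and $y=\sigma a$, where $\sigma\in\{\pm1\}$ indexes the family. The best proxy has error $u$, and $\psi=\mathbb E[ay]=\sigma b$ with $b=2u$. The data have the same law under both signs.

**The term $n^{-1/2}$.** Put mass $1/8$ on each of two points of $\mathcal R$, with $a=1$ at one and $a=-1$ at the other. On these points let $\mathbb E[y\mid X]=\sigma\gamma a$, where $\gamma=1/(5\sqrt n)$. Then $\psi=\mathbb E[ay]=\sigma b$ with $b=\gamma/4$. Under either sign, the $\chi^2$-divergence of the data from their law at $\gamma=0$ is $(1+\gamma^2/4)^n-1\le e^{0.01}-1$. The two signs therefore give laws within total variation $0.11$.

In both families, every test of $\sigma$ errs with probability at least $0.44$. An estimate of $\psi$ with error below $b$ determines $\sigma$. So does a classifier with $J(\bar f)\ge J_0$ and $\|\Delta(\bar f)\|<J_0b$. Indeed, (4) gives $\sigma\mathbb E[Fa]>0$, and $\mathbb E[Fa]$ can be computed because the law of $(X,A)$ is fixed. Thus $J_0b$ is unattainable.

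**The term $\sqrt{\eta/m}$.** Put mass $1/(4m)$ on each of $K=\min\{d-4,m\}$ points of $\mathcal R$. Index the family by the values of $a$ at these points, drawn as independent uniform signs. Let $y$ be an independent fair sign on $\mathcal R$. Then $\mathbb E[ay]=0$, and $\psi=\mathbb E[a]$ is the sum of the $K$ signs divided by $4m$.

In expectation, at most $K/4$ of these points occur in $\mathcal D_1$. So with probability at least $1/2$, the number $K'$ of points absent from $\mathcal D_1$ is at least $K/2$. Given the data, their signs are still independent and uniform. Their sum $\Sigma$ has $\mathbb E\Sigma^2=K'$ and $\mathbb E\Sigma^4\le3K'^2$. By the Paley–Zygmund inequality and symmetry,

$$
\mathbb P(\Sigma\ge\sqrt{K'}/2)=\mathbb P(\Sigma\le-\sqrt{K'}/2)\ge3/32.
$$

Also $K\ge\min\{d,m\}/3$. Hence, with probability at least $3/64>1/25$, any estimate of $\psi$ errs by at least

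$$
\frac{\sqrt{K/2}}{8m}\ge\frac1{20}\sqrt{\frac\eta m}.
$$

For a given classifier, neither $J(\bar f)$ nor $\mathbb E[Fay]$ depends on the signs: the law of $(X,Y)$ is fixed, and $\mathcal R$ contributes zero to $\mathbb E[Fay]$. By (5), the ratio $\mathbb E[Fay]/J(\bar f)$ is an estimate of $\psi$ with error at most $\|\Delta(\bar f)\|/J_0$ whenever $J(\bar f)\ge J_0$. Thus $J_0\sqrt{\eta/m}/20$ is unattainable. ∎

#### A.3.2 Hiding a correlation between attribute and label

For the fourth term, we correlate the label with the attribute in a direction that the two datasets together cannot locate. The argument uses the second moment method for mixtures [9], applied conditionally on the attribute data. Let $H_b$ denote binary entropy.

**Lemma 2.** *Let $\mathcal H$ have VC dimension $d\ge6$, and let $\nu$ be a probability measure on $\mathcal R$, with inner product $\langle\cdot,\cdot\rangle$. Let $h_1,\dots,h_M\in\mathcal H$ satisfy $h_s(x_{i,j})=i$ and $\int h_s\,d\nu=p>0$, where $\ell:=\log M\ge10$. Let $\varphi_1,\dots,\varphi_M:\mathcal R\to[-1,1]$ have mean zero under $\nu$ and satisfy*

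$$
\langle\varphi_s,h_s\rangle=\kappa p>0,\qquad\langle\varphi_s,\varphi_s\rangle\le p,\qquad\langle\varphi_s,\varphi_{s'}\rangle\le p/\ell\quad(s\ne s').
$$

*Suppose that $0<\tau\le1/4$, $\tau p\le\eta$ and $m\tau H_b(p)\le\ell/200$. Then the level $cb$ is unattainable, where*

$$
b=2\kappa\min\Big\{\tau p,\ \sqrt{\frac{\tau p\,\ell}{100\,n}}\Big\}.
$$

*Proof.* If $J_0b\le40\sqrt{\eta/m}$, the claim follows from part (a). Assume the opposite.

Put $\gamma=\min\{1,\sqrt{\ell/(100n\tau p)}\}$. Draw $s\in[M]$ and $\sigma\in\{\pm1\}$ uniformly and independently. Conditionally on $X\in\mathcal R$, let

$$
X\sim\nu,\qquad A=h_s(X),\qquad\mathbb E[y\mid X]=\sigma\gamma\varphi_s(X).
$$

Then $\mathbb E[a]=\tau(2p-1)$ is fixed, and $\mathbb E[ay]=2\sigma\tau\gamma\kappa p=\sigma b$.

*Step 1: the sign cannot be tested, even with $2m$ attribute records.* These records are independent of $\sigma$. Given them, $s$ is uniform on the set $V$ of consistent indices. Given their features, the observed attribute vector has probability $|V|/M$. So $\mathbb E\log(M/|V|)$ is the conditional entropy of the attributes given the features. Subadditivity of entropy and concavity of $H_b$ give

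$$
\mathbb E\log(M/|V|)\le2m\tau H_b(p)\le\ell/100.
$$

By Markov's inequality, $|V|\ge\sqrt M$ with probability at least $0.98$.

Let $P_0$ be the law of $\mathcal D_2$ when $y$ is an independent fair sign on $\mathcal R$. Relative to this model, one record has likelihood ratio $1+\mathbb I[X\in\mathcal R]\,\sigma\gamma y\varphi_s(X)$. Let $P_\sigma^V$ be the law of $\mathcal D_2$ given $\sigma$ and the attribute records. When $|V|\ge\sqrt M$,

$$
1+\chi^2(P_\sigma^V\,\|\,P_0)=\frac1{|V|^2}\sum_{s,s'\in V}\big(1+\tau\gamma^2\langle\varphi_s,\varphi_{s'}\rangle\big)^n\le e^{1/100}+\frac{e^{\ell/100}}{|V|}\le1.02.
$$

Here we used $n\tau\gamma^2p\le\ell/100$ and $\ell\ge10$. The laws of all the data under the two signs are therefore within total variation $0.02+\sqrt{0.02}<0.2$, and every test errs with probability at least $0.4$. With (6), this proves the claim for estimation.

*Step 2: a fair and informative classifier would give a test.* Run the learner on $\mathcal D_2$ and the first $m$ attribute records. Since $\mathbb EF=0$, we have $\mathbb E[Fa]=2\mathbb E[FA]$. The contribution of the anchors to this expectation is known. Estimate the rest by averaging $2FA\,\mathbb I[X\in\mathcal R]$ over the other $m$ attribute records.

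Given $s$, $\sigma$ and $\bar f$, this estimate is unbiased. As $|F|\le2$, its variance is at most $16\tau p/m\le16\eta/m$. By Chebyshev's inequality and $J_0b>40\sqrt{\eta/m}$, its error reaches $J_0b/2$ with probability at most $1/25$.

If $J(\bar f)\ge J_0$ and $\|\Delta(\bar f)\|<J_0b/2$, then (4) gives $\sigma\mathbb E[Fa]>J_0b/2$. The sign of the estimate is thus a test whose error probability is at most the learner's failure probability plus $1/25$. By Step 1, the learner fails with probability at least $0.36$. ∎

If $d<200$, then $\beta\le\sqrt{200/n}$, and parts (b) and (c) follow from (a). When applying Lemma 2 below, we may therefore assume $d\ge200$.

#### A.3.3 Part (b)

Let $\mathcal X$ be the disjoint union of four anchors and the spaces $\mathbb F_q^d$ for $q=2,4,8,\dots$. For $s\in\mathbb F_q^d$, define $h_{q,s}(x_{i,j})=i$. Off the anchors, let $h_{q,s}$ be the indicator of

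$$
\{z\in\mathbb F_q^d:\ s\cdot z=1\}.
$$

Let $\mathcal H_d$ consist of all these functions.

The standard basis of $\mathbb F_2^d$ is shattered. Conversely, a shattered set contains no anchor. It lies in a single $\mathbb F_q^d$, since some function equals $1$ on all of it. If it satisfied a relation $z_1=\sum_{i>1}c_iz_i$, that function would give $\sum_{i>1}c_i=1$. Every function equal to $1$ at the other points would then equal $1$ at $z_1$, contradicting shattering. So shattered sets are linearly independent, and the VC dimension is $d$.

Choose $q$ with $2/\eta\le q<4/\eta$, and let $\nu$ be uniform on $\mathbb F_q^d$. Use the $M=q^d-1$ functions $h_s=h_{q,s}$ with $s\ne0$. Put $p=1/q$ and $\varphi_s=h_s-p$. Then

$$
\langle\varphi_s,h_s\rangle=\langle\varphi_s,\varphi_s\rangle=p(1-p),
$$

so $\kappa\ge1/2$. For $s\ne s'$, the inner product $\langle\varphi_s,\varphi_{s'}\rangle$ is $0$ if $s,s'$ are linearly independent, and $-p^2$ otherwise.

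We have $\ell\ge\frac d2\log q\ge10$ and $H_b(p)\le p\log(eq)\le3p\log q$. Take $\tau=1/600$. Since $mp\le d/2$, we get $m\tau H_b(p)\le3\tau\ell=\ell/200$, and Lemma 2 applies. Finally, $p>\eta/4$ and $\log q\ge\frac12\log(e/\eta)$. Thus $b$ is at least a constant multiple of $\min\{\eta,\beta\}$. ∎

#### A.3.4 Part (c)

The class of functions $x\mapsto\mathbb I[w\cdot x>0]$ on $\mathbb R^d$ has VC dimension $d$. Put $D=d-2$. Use anchors $x_{i,j}=(2i-1,2j-1,0)$, and let $\nu$ be the law of $(0,0,z)$ with $z\sim\mathcal N(0,I_D)$.

There are $M=\lfloor e^{D/16}\rfloor$ unit vectors $w_s\in\mathbb R^D$ with $|w_s\cdot w_{s'}|\le1/2$ for $s\ne s'$. Indeed, a pair of normalized random sign vectors violates this with probability at most $2e^{-D/8}$, and a union bound applies. Note that $10\le d/20\le\ell\le D$.

Let $h_s$ be the halfspace with normal $(1,0,w_s)$, so that $p=1/2$. We use periodic functions of these directions, whose near orthogonality is familiar from hardness results for neural networks [10]:

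$$
\varphi_s(z)=\sin(\omega\,w_s\cdot z),\qquad\omega=\sqrt{2\log D}.
$$

They have mean zero, and the Gaussian characteristic function gives

$$
\langle\varphi_s,\varphi_{s'}\rangle=\tfrac12\Big(e^{-\omega^2(1-w_s\cdot w_{s'})}-e^{-\omega^2(1+w_s\cdot w_{s'})}\Big).
$$

This is at most $1/2$ for $s=s'$, and at most $1/(2D)\le p/\ell$ otherwise.

Next, $\kappa=\sqrt{2/\pi}\,G(\omega)$, where $G(\omega)=\int_0^\infty\sin(\omega x)e^{-x^2/2}dx$. Integration by parts gives $G'(\omega)=1-\omega G(\omega)$, and $G(0)=0$. Hence

$$
G(\omega)=e^{-\omega^2/2}\int_0^\omega e^{x^2/2}dx\ \ge\ e^{-\omega^2/2}\int_0^\omega\frac x\omega\,e^{x^2/2}dx=\frac{1-1/D}\omega.
$$

So $\kappa\ge1/(2\omega)$. With $\tau=\eta/4000$, we have $m\tau H_b(1/2)\le d/4000\le\ell/200$. Lemma 2 makes the level $c\min\{\eta,\sqrt{\eta d/n}\}/\sqrt{\log d}$ unattainable. Together with part (a), this proves (c). ∎

### A.4 Proof of Theorem 3

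Use the construction of Section A.2 with $\tau=\eta/4$ and $\nu$ uniform on $\mathbb F_2^d$. On this space, the functions $\chi_s=2h_{2,s}-1$ are orthonormal. If $K$ records of $\mathcal D_1$ fall in $\mathcal R$, then

$$
\mathbb E\,2^K=(1+\tau)^m\le e^{d/4}.\tag{7}
$$

**Part (a).** Draw $s\ne0$ and $\sigma\in\{\pm1\}$ uniformly and independently. On $\mathcal R$, let $a=\chi_s(X)$ and $y=\sigma a$. Then $\mathbb Ey=0$ and $\mathbb E[ay]=\sigma\tau$.

Condition on the method's internal randomness. Given $\mathcal D_1$, the map $W$ is fixed and $s$ is uniform on the consistent set $V$. Given the features of $\mathcal D_1$, the expectation of $1/|V|$ is the number of possible attribute vectors divided by $2^d-1$. By (7) and $d\ge6$,

$$
\mathbb E\frac1{|V|}\le\frac{e^{d/4}}{2^d-1}\le(2/3)^d.
$$

Let $P_{s,\sigma}$ be the law of one pair $(W,y)$, and let $P_0$ be its law when $y$ is an independent fair sign on $\mathcal R$. Writing $\mathbb I_v$ for the indicator of $W=v$, we have

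$$
P_{s,\sigma}(v,y)-P_0(v,y)=\tfrac12\,y\sigma\tau\langle\chi_s,\mathbb I_v\rangle,\qquad P_0(v,y)\ge\tfrac12\,\tau\,\nu(W=v).
$$

Bessel's inequality then gives

$$
\sum_{s\ne0}\chi^2(P_{s,\sigma}\,\|\,P_0)\le\tau\sum_{v:\,\nu(W=v)>0}\ \sum_{s\ne0}\frac{\langle\chi_s,\mathbb I_v\rangle^2}{\nu(W=v)}\le k\tau.
$$

Kullback–Leibler divergence is at most $\chi^2$ and is additive over records. So the divergence of the $n$ observed pairs from $P_0^{\otimes n}$, averaged over $(s,\mathcal D_1)$, is at most $nk\tau(2/3)^d\le1/80$. By Pinsker's inequality, the joint laws of $s$, $\mathcal D_1$ and the observed pairs under the two signs are within total variation $2\sqrt{1/160}<0.2$.

These variables determine the law of $(X,A)$, the output $\bar f$, and hence $\mathbb E[Fa]$. If $\|\Delta(\bar f)\|<\tau J(\bar f)$, then (4) shows that $\mathbb E[Fa]$ has sign $\sigma$. That event therefore has probability at most $0.6$.

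**Part (b).** Define $Q_+$ and $Q_-$ by letting $a$ be a fair sign independent of $X$ on $\mathcal R$, with $y=\pm a$ there. They have the same laws of $(X,A)$ and of $(X,Y)$, and $\mathbb E[ay]=\pm\tau$. Subtracting the two instances of (4) shows that every classifier satisfies

$$
\max\{\|\Delta(f)\|_{Q_+},\ \|\Delta(f)\|_{Q_-}\}\ge\tau|J(f)|.
$$

The data have the same law under $Q_+$ and $Q_-$, and the certificate is valid under both. Hence $B\ge\tau|J(\bar f)|$ with probability at least $0.8$ under this law.

Now draw $s$ uniformly from $\mathbb F_2^d$. On $\mathcal R$, let $a=\chi_s(X)$ and let $y$ be an independent fair sign. Each of these distributions satisfies Assumption 1 with $u=0$. The law of $(X,Y)$ is the same as under $Q_\pm$, and so is the functional $J$.

Whenever the $K$ features of $\mathcal D_1$ in $\mathcal R$ are linearly independent, their attributes are independent fair signs, exactly as under $Q_\pm$. By a union bound over nonempty subsets and (7), linear dependence has probability at most $e^{d/4}2^{-d}<0.1$. The law of the data, averaged over $s$, is therefore within total variation $0.1$ of its law under $Q_\pm$. It follows that for some $s$, we have $B\ge\tau|J(\bar f)|$ with probability at least $0.7$. ∎
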